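# The Cost of Comparing Context Tokens: Tight Length Bounds for Leak-Free Attention Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can predict each of $n$ tokens from all the others in one pass if tokens are repeated and the mask hides every target from its own prediction. Butterfly Attention does this with $3n-2$ positions, but tokens on opposite sides of a target never attend to one another on the way to its prediction. This paper determines the cost of removing that restriction, over all masks. Put $\lambda(n)=\log_2\log_2 n-\log_2\log_2\log_2 n$. We prove that the shortest leak-free task in which every two context tokens are compared has $n\lambda(n)\pm O(n)$ positions. For hard attention, we then show that no choice of weights avoids this cost. With $H$ heads, $L\ge2$ layers and unlimited width, deciding whether each context contains two similar tokens requires
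$$\frac{n\,\lambda(n)}{(H+1)^{L-2}}\pm O(n)$$
positions, and this many suffice. Here $H$ and $L$ are fixed, and tokens of polylogarithmic dimension are enough. If the mask need not hide the targets, $n$ positions solve the same problem.

## 1 Introduction

In leave-one-out training, every token is a target once and is context for all other targets. The mask must keep these roles apart through every layer.

One line of work does so with parallel streams. XLNet [1] separates content from queries. Baevski et al. [2] join a forward and a backward tower, and Shin et al. [3] let queries read uncontextualized embeddings. Transcormer [4] and the Leave-One-Out Transformer [5] use a forward, a backward and a prediction stream. Li and Guo [6] describe masks by Hasse diagrams and derive the same three-stream pattern, which they call Butterfly Attention, as the minimal merge of $n$ V-shaped tasks.

That minimality is relative to the chosen task family. In the other two case studies of [6], every subtask is a chain, so of any two context tokens one can query the other. In a V-shaped subtask, the left and right contexts meet only at the prediction position. Running $n$ fully connected subtasks restores all comparisons, at a cost of $n^2$ positions. To our knowledge, no superlinear lower bound over all masks was known for this problem.

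This paper gives bounds that match up to $O(n)$ positions, in two settings. The first concerns the Hasse diagram alone and applies to every kind of attention (Theorem 3.4). The second concerns the function computed (Theorem 3.6). There we study near-duplicate detection, a relative of the pair problems in [7, 8], in the hard-attention model of Hahn [9] and Hao, Angluin and Frank [10]. The lower bounds of [9, 10] concern functions that hard attention cannot compute at all. Our function needs only two layers, and its whole superlinear cost comes from hiding the targets.

Several ingredients come from earlier work. Known results on scrambling permutations [11, 12] give a mask of $(1+o(1))\,n\log\log n$ positions built from causal streams. We show that its leading term is optimal among all masks that compare every pair, and that its second term is not. Our counting lemma adapts the factorial bound for triangle Ramsey numbers [13] and its local version [14]. Our construction uses the recent superexponential lower bound for these numbers [15, 16], which is needed only for the second term. Fixing the addresses that a computation reads is an idea from parallel lower bounds [17]. We fix them using average sensitivity [18], which keeps the tokens short.

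## 2 Characterization

This section reduces both problems to one set system and proves the lower bounds. Logarithms are in base 2, and $\lambda=\lambda(n)=\log\log n-\log\log\log n$.

### 2.1 Leak-Free Tasks and Comparisons

**Definition 2.1 (Leak-Free Task).** A *task* on tokens $x_1,\dots,x_n$ consists of:

- a set $V$ of $N$ positions, including distinct prediction positions $p_1,\dots,p_n$;
- for each $v\in V$, the set $A(v)\ni v$ of positions to which $v$ may attend;
- for each $v\in V$, the set $I(v)\subseteq[n]$ of tokens that $v$ carries as input.

We require $|I(v)|\le1$, except that a prediction position to which no other position attends may carry two tokens. The exception covers the neighbor averages of [6].

Let $u\preceq v$ be the transitive closure of $u\in A(v)$. This is the query relation of [6], and the mask is *dense* if the two relations coincide. The *view* of $v$ is
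$$S(v)=\bigcup_{u\preceq v}I(u).$$
The task is *leak-free* if $k\notin S(p_k)$ for all $k$.

**Definition 2.2 (Complete Task).** Let $a,b,k$ be distinct. The pair $\{a,b\}$ is *compared for $k$* if some $v\preceq p_k$ satisfies
$$a\in I(v),\ b\in S(v)\qquad\text{or}\qquad b\in I(v),\ a\in S(v).$$
Otherwise the triple $(\{a,b\},k)$ is *missed*. A task is *complete* if it misses no triple. Let $N^*(n)$ be the least length of a complete leak-free task.

If a triple is missed, no attention score between a copy of $x_a$ and a copy of $x_b$ can affect prediction $k$.

### 2.2 Local Separating Systems

**Definition 2.3 (Local Separating System).** A *local separating system* on a set $T$ gives each $a\in T$ a family $\mathcal F_a$ of subsets of $T$ with the following property. For all distinct $a,b,k\in T$, some member of $\mathcal F_a$ contains $b$ but not $k$, or some member of $\mathcal F_b$ contains $a$ but not $k$. Its *degree* is $\max_a|\mathcal F_a|$.

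**Lemma 2.4 (Factorial Bound).** If $T$ has a local separating system of degree $r$, then $|T|<e\,(2^r)!$. In particular, for large $n$, $|T|\ge\sqrt n$ implies $r>\lambda(n)-2$.

*Proof.* Let $\mathcal P_a$ partition $T\setminus\{a\}$ according to membership in the sets of $\mathcal F_a$. It has at most $2^r$ nonempty classes. For all distinct $a,b,k$,
$$\mathcal P_a\text{ separates }b\text{ from }k,\quad\text{or}\quad\mathcal P_b\text{ separates }a\text{ from }k.\tag{1}$$
Let $f(q)$ be the largest size of a set with partitions that satisfy (1) and have at most $q$ nonempty classes each. Then $f(0)=1$.

For $q\ge1$, fix $a$ and a class $B$ of $\mathcal P_a$. For distinct $b,k\in B$, the first alternative in (1) fails. Hence the class of $a$ in $\mathcal P_b$ contains no element of $B$. The partitions restricted to $B$ therefore have at most $q-1$ nonempty classes, and they still satisfy (1). Thus $|B|\le f(q-1)$ and $f(q)\le1+qf(q-1)$. By induction,
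$$f(q)\le q!\sum_{i=0}^q\frac1{i!}<e\,q!.$$

It follows that $\log|T|\le2+r2^r$. If $r\le\lambda-2$, then $r2^r\le\frac14\log n$, so $|T|<\sqrt n$ for large $n$. ∎

**Theorem 2.5 (Lower Bound for Complete Tasks).** For large $n$, $N^*(n)\ge n(\lambda-4)$.

*Proof.* Let $r_a$ be the number of positions that carry $a$, so that $\sum_ar_a\le N+n$. Put $T=\{a:r_a\le\lambda-2\}$. Since $v\preceq p_k$ implies $k\notin S(v)$, the families $\mathcal F_a=\{S(v)\cap T:a\in I(v)\}$ form a local separating system on $T$. Lemma 2.4 gives $|T|<\sqrt n$. Hence
$$N+n\ge(n-\sqrt n)(\lambda-2)\ge n(\lambda-3).\qquad∎$$

### 2.3 Hard Attention and Near-Duplicate Detection

Theorem 2.5 leaves open whether suitable weights can make up for missed triples. A position could fetch tokens that it does not carry, chosen according to the input, and compare them later. We now bound what this can achieve.

**Definition 2.6 (Hard-Attention Transformer).** Tokens lie in $\Sigma=\{-1,1\}^d$. The initial state $h_0(v)$ is a function of $(x_a)_{a\in I(v)}$.

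In layer $\ell\in[L]$, each of the $H$ heads at $v$ gives every *candidate* $u\in A(v)$ a real score. The score is a function of $h_{\ell-1}(v)$ and $h_{\ell-1}(u)$. A candidate *beats* another if its score is larger, with ties resolved by a fixed order on positions. The best candidate is the *winner*. The state $h_\ell(v)$ is a function of $h_{\ell-1}(v)$ and the layer-$(\ell-1)$ states of the $H$ winners. Output $k$ is a function of $h_L(p_k)$.

All these functions are arbitrary. They may depend on $n$, the layer, the head and the positions. Width and precision are unlimited.

**Definition 2.7 (Near-Duplicate Detection).** Tokens $y,y'$ *match* if $\langle y,y'\rangle\ge d/2$, that is, if their Hamming distance is at most $d/4$. Set $\mathrm{Dup}_k(x)=1$ if $x_a$ matches $x_b$ for some distinct $a,b\in[n]\setminus\{k\}$, and $\mathrm{Dup}_k(x)=0$ otherwise. Let $N_{H,L}(n,d)$ be the least length of a leak-free task on which some hard-attention Transformer outputs $\mathrm{Dup}_k(x)$ at $p_k$, for all $k$ and $x$.

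Fix $H\ge1$ and $L\ge2$. Implied constants in the rest of this section may depend on them.

As in [10], we may assume that states forget nothing. Thus $h_0(v)=(v,(x_a)_{a\in I(v)})$, and $h_\ell(v)$ is the tuple of $h_{\ell-1}(v)$ and the winners' states. The original states are functions of these.

Let $K_\ell(v)\subseteq S(v)$ be the set of indices of the tokens recorded in $h_\ell(v)$. These sets increase with $\ell$ and are determined by the winners. By induction,
$$|K_\ell(v)|\le(H+1)^\ell+\mathbf 1[\,|I(v)|=2\,].\tag{2}$$
The following fact also holds by induction on $\ell$.

**(★)** Suppose two inputs have the same winners at $v$ in layer $\ell$, and at every $u\preceq v$ in all earlier layers. If they agree on $K_\ell(v)$, they give the same state $h_\ell(v)$.

**Definition 2.8 (Pattern).** Consider a head in layer $\ell$ with winner $w$. For $a\in K_{\ell-1}(w)$, its *$a$-substitute* is the best candidate $u$ with $a\notin K_{\ell-1}(u)$, if one exists. The *pattern* $\pi(x)$ lists the winners and substitutes of all heads on input $x$.

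We encode the pattern in fields of $\lceil\log(N+1)\rceil$ bits. Each head has one field for its winner $w$. For each $i\le(H+1)^L+1$, it has one field for the substitute of the $i$-th smallest element of $K_{\ell-1}(w)$. Undefined fields are zero. The total length is $\Lambda=O(N\log N)$.

### 2.4 Stability of the Attention Pattern

Let $\mu$ be the uniform measure on $\Sigma$. We use two known facts.

- **Average sensitivity [18].** If $F:\{0,1\}^n\to\{0,1\}$ has an unbounded fan-in AND/OR/NOT circuit of depth $t$ and size $M$, then $\sum_a\Pr_\omega[F(\omega)\ne F(\omega\oplus e_a)]\le O(\log M)^{t-1}$.
- **Concentration.** If $Y,Y'\subseteq\Sigma$ are at Hamming distance at least $t$, then $\mu(Y)\mu(Y')\le e^{-t^2/d}$. This is the product of the two tails of the bounded differences inequality [19], applied to the distance from $Y$.

For $z\in\Sigma^n$, let $Y_a(z)$ be the set of $y\in\Sigma$ such that replacing $z_a$ by $y$ leaves $\pi(z)$ unchanged.

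**Lemma 2.9 (A Stable Input).** There is $C=C(H,L)$ such that the following holds when $n$ is large, $N\le n\log n$ and $d\ge(\log n)^C$. Some $z\in\Sigma^n$ has no matching pair and satisfies $\mu(Y_a(z))\ge2^{-d/32}$ for all but at most $n/\log n$ indices $a$.

*Proof.* **(1) Circuits.** Fix two values $z_a^0,z_a^1$ for each token, and let $\omega\in\{0,1\}^n$ choose between them. Let $M_\ell$ be the number of layer-$\ell$ states that occur, over all positions and all $\omega$. Then $M_0\le4N$ and $M_\ell\le M_{\ell-1}^{H+1}$, so $M_L=n^{O(1)}$.

We compute the indicators $[h_\ell(v)=\alpha]$ layer by layer. For $\ell=0$, each depends on at most two bits of $\omega$. Given the indicators for layer $\ell-1$, every predicate of at most three states is a DNF of polynomial size in them. This covers "$u$ beats $u'$ at this head" and every statement about one set $K_{\ell-1}(u)$.

The event "$w$ wins" is a conjunction of such predicates. The event "the $i$-th substitute is $u$" is the disjunction, over $w$ and $a$, of
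$$[w\text{ wins}]\wedge[a\text{ is $i$-th in }K_{\ell-1}(w)]\wedge[a\notin K_{\ell-1}(u)]\wedge\bigwedge_{u'\ne u}\big([a\in K_{\ell-1}(u')]\vee[u\text{ beats }u']\big).$$
A layer-$\ell$ state indicator is a conjunction of winner indicators and earlier state indicators. A bit of $\pi$ is a disjunction of winner or substitute indicators.

So every bit of $\pi$, as a function of $\omega$, has a circuit of depth $O(L)$ and size $n^{O(1)}$. Its average sensitivity is at most some $\sigma=(\log n)^{O(1)}$. This bound does not depend on $d$ or on the chosen values.

**(2) Entropy.** Choose the $2n$ values independently and uniformly. Then $\omega$ and $\omega\oplus e_a$ give a uniform input $z$ and the same input with $z_a$ resampled. Hence, for each bit $\pi_i$,
$$\frac1n\sum_a\Pr[\text{resampling }z_a\text{ changes }\pi_i]\le\frac\sigma n.$$

Let $\varphi$ be the binary entropy function, and let $z_{-a}$ denote the tokens other than $z_a$. If $\pi_i$ equals 1 with probability $\theta$ given $z_{-a}$, then resampling changes it with probability $2\theta(1-\theta)$. This lies between $\min(\theta,1-\theta)$ and $1/2$, so $\varphi(\theta)\le\varphi(2\theta(1-\theta))$. Subadditivity of entropy and concavity of $\varphi$ give
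$$\mathbb E_z\,\frac1n\sum_a\log\frac1{\mu(Y_a(z))}=\frac1n\sum_a\operatorname{Ent}\big(\pi(z)\mid z_{-a}\big)\le\Lambda\,\varphi(\sigma/n)\le\eta,$$
where $\eta=(\log n)^{O(1)}$ and $\eta\ge1$.

**(3) Choice of $z$.** Choose $C$ so that $d\ge64\eta\log n$. With probability at least $1/2$, the average over $a$ on the left is at most $2\eta$. By Hoeffding's inequality, $z$ has a matching pair with probability at most $n^2e^{-d/8}<1/2$. Fix a $z$ with average at most $2\eta$ and no matching pair. By Markov's inequality, all but at most $n/\log n$ indices satisfy
$$\log\frac1{\mu(Y_a(z))}\le2\eta\log n\le\frac d{32}.\qquad∎$$

From now on, the sets $K_\ell(v)$ and the substitutes are those of this input $z$. Define a *conflict graph* $\Gamma$ on $[n]$ by joining distinct $a$ and $b$ if any of the following holds, in either order:

1. $a,b\in K_L(v)$ for some position $v$;
2. some head in some layer $\ell$ has an $a$-substitute $u$ with $b\in K_{\ell-1}(u)$;
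3. $a\in K_L(p_b)$.

By (2), $\Gamma$ has $O(N)$ edges. The next lemma says when two changes that separately preserve the pattern can be made together.

**Lemma 2.10 (Splicing).** Let $a,b,k$ be distinct and pairwise nonadjacent in $\Gamma$. Suppose that no $v\preceq p_k$ satisfies
$$a\in K_{L-2}(v),\ b\in S(v)\qquad\text{or}\qquad b\in K_{L-2}(v),\ a\in S(v).\tag{3}$$
Then replacing $(z_a,z_b)$ by any $(y_a,y_b)\in Y_a(z)\times Y_b(z)$ leaves $h_L(p_k)$ unchanged.

*Proof.* Let $z^a$, $z^b$ and $z^{ab}$ be the inputs with one or both replacements made. The inputs $z,z^a,z^b$ have the same pattern, and hence the same sets $K_\ell$.

We prove by induction on $\ell$ that $z^{ab}$ has the same layer-$\ell$ winners as $z$ at every $v\preceq p_k$ when $\ell<L$, and at $v=p_k$ when $\ell=L$. Fix such a $v$ and one of its heads.

If $b\notin S(v)$, the computation at $v$ is the same on $z^{ab}$ as on $z^a$, and the claim holds. The case $a\notin S(v)$ is symmetric.

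Assume now that $a,b\in S(v)$. Then $a,b\notin K_{\ell-1}(v)$. For $\ell<L$ this holds because (3) fails, and for $\ell=L$ it holds by conflict rule 3. By the induction hypothesis and (★), $h_{\ell-1}(v)$ is the same on all four inputs.

Say that a candidate $u$ has *type $a$* if $a\in K_{\ell-1}(u)$, has *type $b$* if $b\in K_{\ell-1}(u)$, and is *neutral* otherwise. By rule 1, no candidate has both types. Again by (★):

- a neutral candidate has the same score on all four inputs;
- a candidate of type $a$ has the same score on $z^{ab}$ as on $z^a$;
- a candidate of type $b$ has the same score on $z^{ab}$ as on $z^b$.

Let $w$ be the common winner on $z,z^a,z^b$.

**Case 1: $w$ is neutral.** On $z^a$ it beats the other neutral candidates and those of type $a$. On $z^b$ it beats those of type $b$. All these comparisons carry over to $z^{ab}$.

**Case 2: $w$ has type $a$.** Its comparisons with neutral candidates and with those of type $a$ carry over from $z^a$ to $z^{ab}$. Let $u$ have type $b$. Since $a\notin K_{\ell-1}(u)$, the $a$-substitute $w'$ exists, and by rule 2 it is neutral. The pattern of $z^b$ equals that of $z$, so $w'$ beats $u$ on $z^b$, and therefore on $z^{ab}$. Since $w$ beats $w'$ on $z^{ab}$, it also beats $u$.

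The case where $w$ has type $b$ is symmetric, which completes the induction. Finally, $a,b\notin K_L(p_k)$ by rule 3, and (★) gives the lemma. ∎

**Theorem 2.11 (Lower Bound for Arbitrary Weights).** For large $n$ and $d\ge(\log n)^{C(H,L)}$,
$$N_{H,L}(n,d)\ge\frac{n(\lambda-4)}{(H+1)^{L-2}}.$$

*Proof.* We may assume $N\le n\log n$. Take $z$ from Lemma 2.9, and put
$$r_a=|\{v:a\in K_{L-2}(v)\}|,\qquad U=\{a:\ \mu(Y_a(z))\ge2^{-d/32},\ r_a\le\lambda-2\}.$$
Suppose that $|U|\ge n/\log n$. Then $\Gamma[U]$ has average degree $O(\log^2n)$. By Turán's theorem, it has an independent set $T$ of size $\Omega(n/\log^3n)\ge\sqrt n$.

Let $a,b,k\in T$ be distinct. We have $\mu(Y_a(z))\mu(Y_b(z))\ge2^{-d/16}>e^{-d/16}$. Concentration with $t=d/4$ therefore gives matching tokens $y_a\in Y_a(z)$ and $y_b\in Y_b(z)$. Substituting them changes $\mathrm{Dup}_k$ from 0 to 1. By Lemma 2.10, some $v\preceq p_k$ must satisfy (3). Since the task is leak-free, $k\notin S(v)$.

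Thus $\mathcal F_a=\{S(v)\cap T:a\in K_{L-2}(v)\}$ is a local separating system on $T$ of degree at most $\lambda-2$. This contradicts Lemma 2.4. Hence $|U|<n/\log n$, and (2) gives
$$(H+1)^{L-2}N+n\ \ge\ \sum_ar_a\ \ge\ \Big(n-\frac{2n}{\log n}\Big)(\lambda-2)\ \ge\ n(\lambda-3).\qquad∎$$

**Remark 2.12 (Finite-Depth Leak-Freeness).** Suppose that layer $\ell$ has its own mask $A_\ell$. Put $S_0(v)=I(v)$ and $S_\ell(v)=\bigcup_{u\in A_\ell(v)}S_{\ell-1}(u)$, and require only $k\notin S_L(p_k)$. The splicing induction then runs over the pairs $(v,\ell)$ from which $(p_k,L)$ is reachable, with $S_\ell(v)$ in place of $S(v)$. The family $\mathcal F_a$ becomes $\{S_\ell(v)\cap T:1\le\ell<L,\ a\in K_{\ell-1}(v)\}$. Summing (2) over the layers gives
$$N\ge\frac{n\lambda}{2(H+1)^{L-2}}-O(n).$$
So this weaker requirement saves at most a factor of two asymptotically.

## 3 Construction

We first build local separating systems of nearly minimal degree. We then turn them into dense masks.

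### 3.1 Separating Systems from Triangle-Free Colorings

Let $g(q)$ be the largest order of a complete graph whose edges can be $q$-colored with no monochromatic triangle. Coloring pairs of binary strings by their first difference shows that $g(q)\ge2^q$. OpenAI [15] proved
$$g(q)\ge q^{\,q/3-o(q)},$$
and Steiner [16] extended this to odd cycles. Together the two bounds give an absolute constant $c\in(0,1)$ such that
$$g(q)\ge q^{cq}\quad\text{for all }q\ge1.\tag{4}$$

Using only an antichain of subsets of $[s]$ as colors would lose a factor of order $\sqrt s$ in the number of colors. The next lemma uses all $2^s$ subsets, one cardinality at a time.

**Lemma 3.1 (Layered Product).** Let $m_s=\prod_{i=0}^sg\big(\binom si\big)$. Every set with at most $m_s$ elements has a local separating system of degree at most $s+2$.

*Proof.* For $0\le i\le s$, take an ordered set $X_i$ of size $g\big(\binom si\big)$. Let $\chi_i$ color its pairs by the $i$-element subsets of $[s]$, with no monochromatic triangle. Order $X=X_s\times\dots\times X_0$ lexicographically, with $X_s$ most significant. Systems restrict to subsets, so it suffices to treat $X$.

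For $a\ne b$, let $i$ be the largest index with $a_i\ne b_i$, and put $\chi(a,b)=\chi_i(a_i,b_i)$. Then $|\chi(a,b)|=i$. Let $\mathcal F_a$ consist of
$$\{b:b<a\},\qquad\{b:b>a\},\qquad\{b\ne a:j\in\chi(a,b)\}\quad(j\in[s]).$$

Take distinct $a,b,k$ with $a<b$. If $k<a$, the second set of $\mathcal F_a$ works. If $k>b$, the first set of $\mathcal F_b$ works.

Suppose that $a<k<b$, and let $i=|\chi(a,b)|$. Then $k$ agrees with $a$ and $b$ in all coordinates above $i$. It suffices to prove
$$\chi(a,b)\not\subseteq\chi(a,k)\qquad\text{or}\qquad\chi(a,b)\not\subseteq\chi(b,k),$$
since an element $j$ of the difference names the required set. If $k_i=a_i$, then $|\chi(a,k)|<i$. If $k_i=b_i$, then $|\chi(b,k)|<i$. Otherwise $a_i,b_i,k_i$ form a triangle in $X_i$. Its three colors have size $i$ and are not all equal, so $\chi(a,b)$ differs from one of the other two and is not contained in it. ∎

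**Corollary 3.2 (Optimal Degree).** The set $[n]$ has a local separating system of degree $\lambda(n)+O(1)$.

*Proof.* By (4) and the convexity of $q\log q$, for large $s$,
$$\log m_s\ge c\sum_i\binom si\log\binom si\ge c\,2^s\log\frac{2^s}{s+1}\ge c\,s\,2^{s-1}.\tag{5}$$
Take $s=\lceil\lambda+\log(4/c)\rceil$. For large $n$, we have $s\ge\frac12\log\log n$ and $2^s\ge\frac4c\cdot\frac{\log n}{\log\log n}$. Hence $m_s\ge n$. ∎

The elementary bound $g(q)\ge2^q$ alone gives $m_s\ge2^{2^s}$, and thus an explicit system of degree at most $\lceil\log\log n\rceil+2$.

### 3.2 A Complete Mask with Three Levels

**Definition 3.3 (Comparison Mask).** Given sets $S_{a,1},\dots,S_{a,r}\subseteq[n]\setminus\{a\}$ for each $a$, use the following $(r+2)n$ positions.

| Position | Carries | Attends to itself and to |
|---|---|---|
| source $t_a$ | $x_a$ | nothing else |
| comparison $c_{a,i}$ | $x_a$ | $t_b$ for $b\in S_{a,i}$ |
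| prediction $p_k$ | no token | $t_b$ for $b\ne k$, and $c_{a,i}$ for $k\notin S_{a,i}\cup\{a\}$ |

This relation is transitive, so the mask is dense. It is leak-free by inspection. If $b\in S_{a,i}$ and $k\notin S_{a,i}\cup\{a\}$, then $c_{a,i}$ compares $\{a,b\}$ for $k$ through a direct attention edge.

**Theorem 3.4 (Length of Complete Tasks).** $N^*(n)=n\lambda(n)\pm O(n)$.

*Proof.* Take the system of Corollary 3.2, delete $a$ from the members of $\mathcal F_a$, and pad with empty sets. The resulting comparison mask is complete. Theorem 2.5 gives the lower bound. ∎

Ordinary softmax attention can use these comparisons.

**Proposition 3.5 (Softmax Realization).** On a complete comparison mask, a two-layer, one-head softmax Transformer with dot-product scores, ReLU networks and width $O(d)$ computes every $\mathrm{Dup}_k$.

*Proof.* In the first layer, let the query $q$ be $x_a$ at $c_{a,i}$ and zero elsewhere. Let the key and the value be $x_b$ at $t_b$ and zero elsewhere. Multiply the scores by $\beta=\ln(4dN)$.

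At any position, let $\rho$ be the largest query–key product and $o$ the attention output. The products are integers in $[-d,d]$, so
$$\rho\ \ge\ \langle q,o\rangle\ \ge\ \rho-2dNe^{-\beta}=\rho-\tfrac12.$$
A ReLU network computes $\langle q,o\rangle$ exactly, because $q_jo_j=(|o_j+q_j|-|o_j-q_j|)/2$ for $q_j\in\{-1,0,1\}$ and $|o_j|\le1$. It then clips $2(\langle q,o\rangle-\lceil d/2\rceil+1)$ to $[0,1]$. The resulting flag is 1 at $c_{a,i}$ if $x_a$ matches a token in $S_{a,i}$, and it is 0 in every other case.

In the second layer, use the flag as the value and $\ln(2N)$ times the flag as the score. The output at $p_k$ is 0 if $\mathrm{Dup}_k=0$. By completeness, it is at least $2/3$ if $\mathrm{Dup}_k=1$. ∎

### 3.3 Using More Layers

**Theorem 3.6 (Length of Near-Duplicate Detection).** For fixed $H\ge1$ and $L\ge2$, and $d\ge(\log n)^{C(H,L)}$,
$$N_{H,L}(n,d)=\frac{n\,\lambda(n)}{(H+1)^{L-2}}\pm O(n).$$
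The upper bound holds for every $d$ and uses a dense mask.

*Proof.* The lower bound is Theorem 2.11. For the upper bound, put $D=(H+1)^{L-2}$ and split $[n]$ into $m=\lceil n/D\rceil$ blocks of at most $D$ tokens. Make each block the leaf set of a rooted tree with all leaves at depth $L-2$ and at most $H+1$ children per node. Take a local separating system $(S_{B,i})_{i\le r}$ on the blocks, with $B\notin S_{B,i}$ and $r\le\lambda(n)+O(1)$.

**Tree positions.** Each tree node $v$ is a position. It carries the token of its leftmost leaf and attends to itself and its descendants. Let $v_0,v_1,\dots,v_j=v$ be the path from that leaf to $v$. In layer $\ell\le j$, the heads of $v$ select the children of $v_\ell$ other than $v_{\ell-1}$. By induction, a node of height $j$ holds every token of its subtree after $j$ layers. A root raises a flag if its block contains a matching pair.

**Comparison positions.** Position $c_{B,i}$ carries the same token as the root of $B$. It attends to itself and to the tree positions of $B$ and of the blocks in $S_{B,i}$. For $L-2$ layers it imitates the root of $B$, and so holds all of $B$. In layer $L-1$, it gives score 1 to the leaves outside $B$ that match a token of $B$, and score 0 to all other candidates. It raises a flag if the winner has score 1.

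**Prediction positions.** Position $p_k$ carries no token. It attends to itself and to all tree and comparison positions whose views omit $k$. In layer $\ell\le L-2$, it selects the siblings of the height-$(\ell-1)$ ancestor of leaf $k$. It then holds every other token of the block of $k$. In layer $L-1$, it searches for a leaf $b\ne k$ that matches a held token $a\ne b$, and raises a flag if it finds one. In layer $L$, it outputs 1 exactly when some candidate, possibly itself, is flagged.

The mask is dense and leak-free. A flag certifies a match inside the view of its position, so there are no false positives. Conversely, let $x_a$ match $x_b$, with $a,b,k$ distinct.

- If $a$ or $b$ lies in the block of $k$, then $p_k$ is flagged.
- If $a$ and $b$ share another block, then its root is flagged and is visible to $p_k$.
- If the three blocks are distinct, the separating system supplies a flagged comparison position visible to $p_k$.

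There are at most $2Dm$ tree positions. The total length is at most $2Dm+rm+n=n\lambda/D+O(n)$. ∎

## 4 Case Studies

This section compares the bounds with three familiar designs.

### 4.1 Full Attention

Without leak-freeness, $n$ positions, one hard-attention head and two layers compute every $\mathrm{Dup}_k$. In the first layer, position $a$ records the first other index after it, in cyclic order, whose token matches $x_a$. In the second layer, position $k$ looks for some $a\ne k$ that has recorded an index other than $k$.

Such a record certifies a match avoiding $k$. Conversely, suppose $x_a$ matches $x_b$ and $k\notin\{a,b\}$. One of the cyclic intervals $(a,b]$ and $(b,a]$ omits $k$, so one of $a,b$ has such a record.

Here the weights make output $k$ independent of $x_k$. Theorem 3.6 measures the cost of enforcing that independence through the mask.

### 4.2 Butterfly Attention and Other Linear-Length Masks

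Butterfly Attention misses every triple with $a+1<k<b-1$ and no others. This is a fraction $1/3-o(1)$ of all triples. By Theorem 2.11, no hard-attention Transformer with fixed $H$ and $L$ detects near-duplicates on this mask when $n$ is large and $d\ge(\log n)^{C(H,L)}$. The same holds for every leak-free mask of linear length. However, the best achievable fraction of missed triples falls doubly exponentially with the length.

**Corollary 4.1 (Missed Triples).** For every large integer $r$ and all $n\ge n_0(r)$, the least fraction of triples missed by a leak-free task of length at most $rn$ is $2^{-\Theta(r2^r)}$.

*Proof.* For the lower bound, the number of pairs $(a,v)$ with $a\in I(v)$ is at most $(r+1)n$. So at least $n/(r+2)$ tokens are carried by at most $r+1$ positions each. By Lemma 2.4, any $m=\lceil e\,(2^{r+1})!\rceil$ of these tokens contain a missed triple. Averaging over their $m$-element subsets shows that the missed fraction is at least $(1-o(1))\big((r+2)m\big)^{-3}=2^{-O(r2^r)}$.

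For the upper bound, split the tokens into $m_{r-4}$ groups of nearly equal size. Lemma 3.1 gives a system of degree at most $r-2$ on the groups. Give each token $a$ the sets of its group, expanded into sets of tokens and with $a$ deleted. The comparison mask has length at most $rn$ and misses no triple that meets three distinct groups. The remaining fraction is at most $3/m_{r-4}$, which is $2^{-\Omega(r2^r)}$ by (5). ∎

The overhead is small at practical lengths. We have $g(1)=2$ and $g(3)=16$ [13], and product colorings give $g(q+q')\ge g(q)g(q')$. Hence $m_4\ge2\cdot32\cdot256\cdot32\cdot2=2^{20}$. A complete leak-free mask of length $8n$ therefore exists for every $n\le2^{20}$.

### 4.3 Causal Streams in Several Orders

A direct extension of Butterfly Attention uses $r$ causal streams, each in its own order of $[n]$. The position $p_k$ carries no token and attends to the positions preceding $k$ in each stream. This task is complete exactly when, for all distinct $a,b,k$, some order places $k$ after both $a$ and $b$.

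The least such $r$ is the order dimension of the complete graph, which is
$$\log\log n+\big(\tfrac12+o(1)\big)\log\log\log n$$
[11, 12]. By Theorem 3.4, the best design of this kind exceeds the optimum by $\big(\frac32+o(1)\big)\,n\log\log\log n$ positions.

## 5 Conclusion

This paper determined, up to $O(n)$ positions, the shortest leak-free task in which every two context tokens are compared. It also determined, to the same accuracy, the shortest leak-free task on which a hard-attention Transformer of fixed depth and head count detects near-duplicates. Both answers are governed by $n(\log\log n-\log\log\log n)$. In the second problem, each layer after the second divides this term by $H+1$.

The bound for complete tasks holds for every attention mechanism. The bound against arbitrary weights is proved only for hard attention and for exact computation on all inputs. We make no claim about the loss of trained models. Two questions remain:

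1. Does a superlinear bound against arbitrary weights hold for softmax attention of width $O(d)$?
2. If every set of $t\ge3$ context tokens must have a member that queries all the others, how does the optimal length depend on $t$?
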